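\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\hd}{d_H}
\DeclareMathOperator{\ew}{h}
\DeclareMathOperator{\he}{H}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\BSC}{BSC}

\title{Universal Packing and Entropy Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A code packs a set roughly if the translates of the set by the codewords are disjoint apart from a small fraction of their points, called the loss. Yang showed that a linear code with nearly binomial weight distribution roughly packs every set of suitable size after a monomial map. It is shown here that a binary code, linear or not, has this universal property as soon as it roughly packs a ball in entropy distance. Precisely, for fixed $0<\rho<\rho'<1$, the loss for any set of at most $2^{\rho n}$ vectors, averaged over coordinate permutations, is at most a constant times the loss for the entropy ball of radius $\rho' n$, plus an exponentially small term. Over any finite field, the same holds with the ball replaced by finitely many memoryless channels. No condition on rate, distance or weight distribution is needed. It follows that Reed--Muller codes of constant rate, with one dimension removed, pack every shape at the best possible exponent. With a shared random interleaver and scrambler and optimal decoding, they have vanishing block error probability on binary-input channels with arbitrary memory, below the spectral information rate for uniform inputs. Finally, for linear codes below their universal packing exponent, the worst loss is exponentially small if and only if the entropy distance is linear in the length.
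\end{abstract}

\section{Introduction}

A channel code has to keep its codewords distinguishable under noise whose exact form is often unknown when the code is designed. Geometrically, if $S$ is the set of likely noise vectors, then the translates of $S$ by the codewords should be almost disjoint. One would like a single code to achieve this for all sets $S$ of a given size.

Yang \cite{Yang} studied this problem under the names \emph{rough sphere packing}, when $S$ is a Hamming ball, and \emph{universal packing}, when $S$ is arbitrary but may first be moved by a monomial map. He proved that a linear code has both properties if it is \emph{white}, that is, if its weight distribution exceeds that of a random code by at most a factor $n$. As a simplification of whiteness he introduced the entropy distance. He remarked that little is known about codes with other weight distributions, named polar codes as candidates for rough sphere packing, and left open what entropy distance means for coding.

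The other general routes to universality also imitate random codes. They assume a nearly binomial spectrum \cite{SF,YCQ}, or they draw the code from an ensemble built from hash functions or condensers \cite{Cheraghchi,BZ}. Neither applies to polar codes \cite{Arikan} or Reed--Muller (RM) codes \cite{AS}, which achieve the capacity of the binary symmetric channel (BSC) although they have many codewords of small weight. Among \emph{memoryless} symmetric channels with binary input, the BSC is known to be the worst at a given capacity \cite{Sasoglu}. Combined with the sharp threshold of \cite{TZ}, this transfers vanishing block error probability from the BSC to such channels when the minimum distance grows faster than $\log n$ \cite{PR}. For channels with memory, the classical method interleaves several codes and uses decision feedback \cite{MB,SPS}. Recently Pfister, Kashyap, Chamberland and Reeves \cite{PKCR} proved that scrambled RM codes have vanishing bit error probability below the symmetric capacity of injective indecomposable finite-state channels.

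Which codes, then, pack universally? Is this really more demanding than packing a ball? We answer both questions. A code packs universally exactly when it is reliable on memoryless channels, where in the binary case the complements of the codewords must be included (Theorem~\ref{th:main}). For binary codes one shape decides the matter, and this shape is the ball in entropy distance (Theorem~\ref{th:binary}). Both results are inequalities between block error probabilities that hold for every code of every length, at the cost of a constant factor, an exponentially small term, and an arbitrarily small decrease of the exponent. For linear codes below their universal packing exponent, the entropy distance decides whether the loss is exponentially small (Corollary~\ref{co:distance}).

Section~\ref{sec:def} defines the loss and relates it to channels with memory. Section~\ref{sec:main} states the main theorems and gives examples. Section~\ref{sec:coll} proves the main inequality, and Section~\ref{sec:end} concludes. Auxiliary lemmas and the remaining proofs are in the appendices.

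Throughout, $q$ is a fixed prime power, and a code is any nonempty subset of $\F_q^n$. We write $\wt$ and $\hd$ for Hamming weight and distance. Logarithms $\log$, entropies $H$ and mutual informations $I$ are to base $q$ unless stated otherwise, and $\he_q$ is the $q$-ary entropy function. The \emph{type} of a sequence is its empirical distribution. The letter $f$ denotes a uniformly random monomial map,
\[
f(z)_{\sigma(i)}=v_iz_i ,
\]
where the permutation $\sigma$ and the multipliers $v_i\in\F_q^\times$ are independent and uniform. For $q=2$ it is a random coordinate permutation. The positive constants $K$ and $\kappa$ may change from line to line. They never depend on the length, the code or the shape.

\section{Motivation and Definition}\label{sec:def}

\begin{definition}
The \emph{loss} of a code $C$ for a nonempty set $S\subseteq\F_q^n$ is
\[
\loss(C,S):=1-\frac{|C+S|}{|C||S|}.
\]
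Its \emph{universal loss} at exponent $\rho$ is
\[
\loss^*(C,\rho):=\max_{1\le|S|\le q^{\rho n}}\E\loss(C,f(S)).
\]
\end{definition}

For a linear code, $\loss(C,S)$ is the smallest fraction of $S$ whose removal makes the translates disjoint. So a small universal loss gives the packing of \cite[Proposition~2.2]{Yang}, and for most monomial maps. Since $\loss(f(C),S)=\loss(C,f^{-1}(S))$, we may apply the random map to the code instead of the shape.

The \emph{entropy weight} \cite{Yang} of a vector $x$ of weight $w$ is $\ew(x):=\log[\binom nw(q-1)^w]$. The entropy distance of a linear code is the least entropy weight of a nonzero codeword.

\begin{definition}
The \emph{entropy ball} of exponent $\rho$ is $E_\rho:=\{x:\ew(x)\le\rho n\}$. For a code $C$, we denote by $C^+$ the list of the vectors $c+u$ with $c\in C$ and $u\in E_0$, repetitions included.
\end{definition}

Note that $|E_\rho|\le(n+1)q^{\rho n}$. For $q\ge3$ we have $E_0=\{\mathbf 0\}$ and $C^+=C$. For $q=2$ we have $E_0=\{\mathbf0,\mathbf1\}$, and $E_\rho$ is the union of two antipodal Hamming balls. A single Hamming ball cannot be a test for universality, because a binary linear code containing $\mathbf1$ has loss $1/2$ for the set $\{\mathbf0,\mathbf1\}$ under every permutation.

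The universal loss controls all kinds of noise at once.

\begin{proposition}\label{pr:channel}
Let $A$ be uniform on $C$, and let $(X,Y)$ be any random pair with $X\in\F_q^n$. Suppose that $A$, $f$ and $(X,Y)$ are independent. Then $A$ can be recovered from $(f,f(A)+X,Y)$ with error probability at most
\[
\loss^*(C,\rho)+\E\min\{1,\;q^{-\rho n}/P(X\mid Y)\}.
\]
\end{proposition}

To use this on an arbitrary channel with input set $\F_q^n$, transmit $X=f(A)+U$, where $U$ is a uniform scrambler and the receiver knows $f$ and $U$. The input $X$ and the output $Y$ are independent of $(A,f)$, and the receiver knows $f(A)-X=-U$. With the information density $i(X;Y):=n+\log P(X\mid Y)$, the block error probability is therefore at most
\begin{equation}\label{eq:dt}
\loss^*(C,\rho)+\E\min\{1,\;q^{(1-\rho)n-i(X;Y)}\}.
\end{equation}
The second term is essentially the dependence testing bound \cite{PPV} for a random code of rate $1-\rho$.

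We shall compare arbitrary shapes with the following channels.

\begin{definition}
A \emph{noise model} is the law $\tau$ of a pair $(\gamma,Z)\in\Gamma\times\F_q$, where $\Gamma$ is a finite set. Its entropy is $H(\tau):=H(Z\mid\gamma)$. It defines the memoryless channel that maps $a\in\F_q$ to $(v,\gamma,va+Z)$, where $v$ is uniform on $\F_q^\times$ and independent of $(\gamma,Z)$.

Let a code or list $C$ be used on this channel. The \emph{sampling decoder} outputs each entry of $C$ with probability proportional to its likelihood. We write $\err_\tau(c)$ for its error probability when $c$ is sent, and $\err(C,\tau)$ for the average over $c\in C$. We call $C$ \emph{$\xi$-reliable} on a set $\T$ of noise models if $\err_\tau(c)\le\xi$ for all $c\in C$ and $\tau\in\T$.
\end{definition}

The same notation is used for other channels. The sampling decoder is convenient for the following reasons.

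\begin{proposition}\label{pr:sampling}
The quantity $\err(C,\tau)$ lies between the optimal average error probability and twice that probability. Moreover, $\err_\tau(c)$ does not increase when other entries of $C$ are deleted, and it does not decrease when the channel is degraded.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:proofs}.

\section{Universal Packing of Codes}\label{sec:main}

\begin{theorem}\label{th:main}
Let $0<\rho<\rho'<1$.
\begin{enumerate}
\item[(1)] There are constants $K,\kappa>0$ and a finite set $\T$ of noise models of entropy at most $\rho'$, depending only on $q,\rho,\rho'$, such that every code $C\subseteq\F_q^n$ satisfies
\[
\loss^*(C,\rho)\le K\max_{\tau\in\T}\err(C^+,\tau)+Ke^{-\kappa n}.
\]
\item[(2)] Conversely, if $H(\tau)<\rho$, then $\err(C^+,\tau)\le2\loss^*(C,\rho)+Ke^{-\kappa n}$, with constants depending only on $q,\tau,\rho$.
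\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:binary}
Let $q=2$ and $0<\rho<\rho'<1$, and let $p<1/2$ satisfy $\he_2(p)=\rho'$. There are $K,\kappa>0$, depending only on $\rho,\rho'$, such that every code $C\subseteq\F_2^n$ satisfies
\begin{align}
\loss^*(C,\rho)&\le K\err(C^+,\BSC(p))+Ke^{-\kappa n},\label{eq:bsc}\\
\loss^*(C,\rho)&\le K\loss(C,E_{\rho'})+Ke^{-\kappa n}.\label{eq:ball}
\end{align}
\end{theorem}

Theorem~\ref{th:main}(1) is proved in Section~\ref{sec:coll}, and the other assertions in Appendix~\ref{app:proofs}. An additive term is necessary in \eqref{eq:ball}. Indeed, a code with at least two words may pack $E_{\rho'}$ without any loss, but it has positive average loss for the shape $\{\mathbf0,c-c'\}$, where $c\ne c'$ are codewords.

For a sequence of codes $C_n$ of lengths $n\to\infty$, define $\rho_{\rm u}$, $\rho_{\rm m}$ and $\rho_{\rm b}$ as the suprema of those $\rho\in(0,1)$ for which, respectively,
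\[
\loss^*(C_n,\rho)\to0,\qquad
\err(C_n^+,\tau)\to0\text{ whenever }H(\tau)<\rho,\qquad
\loss(C_n,E_\rho)\to0 .
\]
The supremum of the empty set is $0$. We call $\rho_{\rm u}$ the \emph{universal packing exponent}. If the rates tend to $R$, then $\rho_{\rm u}\le1-R$ by counting. The two theorems give the following characterization.

\begin{corollary}\label{co:exponents}
Every sequence of codes has $\rho_{\rm u}=\rho_{\rm m}\le\rho_{\rm b}$. For $q=2$ all three exponents are equal.
\end{corollary}

Below the exponent, the size of the loss is governed by the entropy distance.

\begin{corollary}\label{co:distance}
Let $C_n$ be nonzero linear codes, let $d_n$ be the minimum Hamming distance of $C_n^+$, and let $0<\rho<\rho_{\rm u}$. Then for all large $n$,
\[
e^{-Kd_n}\le\loss^*(C_n,\rho)\le Ke^{-\kappa d_n},
\]
with constants depending only on $q,\rho,\rho_{\rm u}$. In particular, $\loss^*(C_n,\rho)=e^{-\Omega(n)}$ if and only if the entropy distance of $C_n$ is $\Omega(n)$.
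\end{corollary}

The proof is in Appendix~\ref{app:proofs}.

\begin{example}
Take binary RM codes with rates tending to $R\in(0,1)$. As in \cite[Example~3.5]{Yang}, let $C_n$ be the subcode that vanishes at one fixed coordinate. Then $C_n^+$ is the RM code itself. Its block error probability tends to zero on every BSC of capacity greater than $R$ \cite[Theorem~1]{AS}. By \eqref{eq:bsc}, $\rho_{\rm u}=1-R$. These codes have distance $o(n)$ and so are not white.

By \eqref{eq:dt}, after random interleaving and scrambling they have vanishing block error probability on every sequence of binary-input channels such that, for uniform inputs and some $\alpha>0$,
\[
\Pr\{i(X;Y)\le(R+\alpha)n\}\to0 .
\]
This is the condition that $R$ be below the spectral information rate. No structure of the channel is assumed. In contrast to \cite{PKCR}, however, a uniformly random interleaver is used.
\end{example}

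\begin{example}
Take polar codes designed for $\BSC(p)$, with rates tending to $1-\he_2(p)$ and vanishing block error probability \cite{Arikan}. They contain $\mathbf1$, the generator of the most reliable synthetic channel. Their subcodes vanishing at one coordinate therefore have $\rho_{\rm u}=\he_2(p)$, which is again optimal.
\end{example}

\begin{example}
For large $q$, the inequality $\rho_{\rm u}\le\rho_{\rm b}$ can be strict. Let $W$ keep its input with probability $\lambda=10/q$ and otherwise output a uniform symbol. Its capacity in nats is $I_0=(11\ln11-10+o(1))/q$.

Sending one uniform symbol twice through $W$ conveys at least $2I_0-q\lambda^4$ nats, because the mutual information between the two outputs is at most their $\chi^2$-information $(q-1)\lambda^4$. Sending a symbol twice through the erasure channel of capacity $I_0$ conveys at most $2I_0-I_0^2/\ln q$ nats, which is smaller when $q$ is large. Choose a rate strictly between these two values, take codes of that rate that are reliable for the doubled use of $W$, and repeat every symbol.

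The resulting codes fail on an erasure channel of entropy less than $\rho_W:=1-I_0/\ln q$, so $\rho_{\rm u}=\rho_{\rm m}<\rho_W$. They are reliable on $W$, and the transmitted word remains the unique nearest codeword when errors are removed. Hence they roughly pack Hamming balls of every exponent below $\rho_W$. For large $n$ these are entropy balls, since $\rho_W<\log(q-1)$. Thus $\rho_{\rm b}\ge\rho_W$.
\end{example}

\section{Near and Far Collisions}\label{sec:coll}

Two distinct pairs $(c,x),(c',x')\in C\times S$ \emph{collide} if $f(c)+x=f(c')+x'$. Given $\delta\in(0,1/4]$, a collision is \emph{near} if $\hd(c,c')\le\delta n$. It is \emph{far} if $\hd(c,c')>\delta n$ and, when $q=2$, also $\hd(c,c')<(1-\delta)n$. In this section $0<\rho_0<\rho_1<1$ are fixed, every set $\T$ is a finite set of noise models of entropy at most $\rho_1$, and deletions may depend on $f$. By enlarging $K$, we may assume that $n$ is large.

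\begin{proposition}\label{pr:near}
There are $\T$ and $\delta\in(0,1/4]$ with the following property. If $C$ is $\frac12$-reliable on $\T$ and $|S|\le q^{\rho_0n}$, then all near collisions can be removed by deleting an expected fraction at most $K\max_{\tau\in\T}\err(C,\tau)+Ke^{-\kappa n}$ of $C\times S$.
\end{proposition}

\begin{proposition}\label{pr:far}
For every $\delta\in(0,1/4]$ there are $\T$ and $\xi>0$ with the following property. If $C$ is $\xi$-reliable on $\T$ and $|S|\le q^{\rho_0n}$, then all far collisions can be removed by deleting an expected fraction at most $Ke^{-\kappa n}$ of $C\times S$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:main}(1)]
Choose $\rho<\rho_0<\rho_1=\rho'$. Take $\delta$ from Proposition~\ref{pr:near} and $\xi<1/2$ from Proposition~\ref{pr:far}, and let $\T$ be the union of their two sets. Put $\bar e:=\max_{\tau\in\T}\err(C^+,\tau)$.

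Delete from $C^+$ every entry with $\err_\tau>\xi$ for some $\tau\in\T$. This removes a fraction at most $|\T|\bar e/\xi$, which we may assume to be at most $1/2$. It removes all repeated words, since they have error probability at least $1/2$. By Proposition~\ref{pr:sampling}, the remaining code is $\xi$-reliable on $\T$, with average errors at most $2\bar e$.

Apply both propositions to this code and to $S+E_0$, where $|S|\le q^{\rho n}$. We obtain a set $B\subseteq C^+\times(S+E_0)$ without near or far collisions, whose complement has expected density at most $K\bar e+Ke^{-\kappa n}$. Let
\[
B':=\{(c,x)\in C\times S:\ (c+u,x+u)\in B\text{ for all }u\in E_0\}.
\]
The density of the complement of $B'$ is at most four times that of the complement of $B$. Suppose that $(c,x),(c',x')\in B'$ collide. Then $q=2$ and $\hd(c,c')\ge(1-\delta)n$. But then $(c,x)$ and $(c'+\mathbf1,x'+\mathbf1)$ form a near collision in $B$, which is impossible. Hence $|f(C)+S|\ge|B'|$.
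\end{proof}

Memoryless noise enters through sequential prediction, as in decision feedback. Let $X$ be uniform on $S$. For $x\in\F_q^n$, let $P_k^x$ be the law of $X_k$ given that $X_i=x_i$ for all $i<k$, or the uniform law if this event is empty. Then
\begin{equation}\label{eq:chain}
\prod_{k=1}^nP^x_k(x_k)=1/|S|\qquad\text{for }x\in S.
\end{equation}
Given an integer $N$, the \emph{label} of a law $\mu$ on $\F_q$ is the vector $\gamma=(\lfloor N\mu(u)\rfloor)_{u\in\F_q}$. Let $\Gamma$ be the set of labels and $\gamma_k(x)$ the label of $P_k^x$. Let $\tau^x_m$ be the type of the pairs $(\gamma_k(x),x_k)$ with $k\le m$. It is a noise model.

The law proportional to $(\gamma_u+1)_u$ depends only on the label and is at least $\mu/(1+q/N)$. Since entropy is at most cross entropy, \eqref{eq:chain} gives
\begin{equation}\label{eq:type}
mH(\tau_m^x)\le\log|S|+n\log(1+q/N)\qquad\text{for }x\in S.
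\end{equation}

\subsection{Near collisions}

The key fact is that two nearby elements of $S$ make almost the same predictions at the places where they differ. The probability of an exception decays at any prescribed exponential rate in their distance. Put
\[
D(x,x'):=\sum_{k:\,x_k\ne x'_k}\|P_k^x-P_k^{x'}\|_1 .
\]

\begin{lemma}\label{le:predict}
For all $\beta>0$ and $\theta\in(0,1)$ there is $\delta\in(0,1/4]$ such that the following holds for every $S$. If $1\le w\le\delta n$, $X$ is uniform on $S$, and $V$ is an independent uniform vector of weight $w$, then
\[
\Pr\{X+V\in S,\ D(X,X+V)\ge\beta w\}\le\theta^w .
\]
\end{lemma}

\begin{proof}
Put $\lambda:=(2+\ln(1/\theta))/\beta$, $\delta:=\min\{1/4,e^{-4\lambda}\}$ and $p:=w/n$. First let $V$ have independent coordinates, each zero with probability $1-p$ and otherwise uniform on $\F_q^\times$. Write $X'=X+V$ and $\Delta_k=\|P^X_k-P^{X'}_k\|_1\in[0,2]$, and let
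\[
M:=\prod_{k=1}^n\sqrt{\frac{P_k^{X'}(X'_k)}{P_k^X(X_k)}}\;\exp\big(\lambda\Delta_k1\{V_k\ne0\}\big).
\]
Condition on $(X_i,V_i)_{i<k}$, which determines $\Delta_k$. If $V_k=0$, the $k$th factor has mean
\[
\sum_u\sqrt{P_k^X(u)P_k^{X'}(u)}\le1-\Delta_k^2/8 .
\]
If $V_k\ne0$, its mean is at most $e^{\lambda\Delta_k}\le1+e^{2\lambda}\Delta_k/2$, by the Cauchy--Schwarz inequality and convexity. So its conditional mean is at most
\[
1-\Delta_k^2/16+pe^{2\lambda}\Delta_k/2\le1+p^2e^{4\lambda}\le1+p .
\]
Hence $\E M\le e^w$. If $X'\in S$, the square roots multiply to $1$ by \eqref{eq:chain}, and $M=e^{\lambda D(X,X')}$. The event in question thus has probability at most $e^{w-\lambda\beta w}$. Finally condition on $\wt(V)=w$, which has probability at least $(1-p)^{n-w}\ge e^{-w}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:near}]
Let $\tau_0$ be $q$-ary symmetric noise with error probability $p_0\in(0,1/2)$, where $\he_q(p_0)\le\rho_1$, and put $\theta:=p_0/q$. We include $\tau_0$ in $\T$. Changing one input symbol multiplies the probability of any output by at least $\theta$. So when $c$ is sent, the sampling decoder outputs $c'$ with probability at least $\theta^{\hd(c,c')}/2$. Therefore
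\begin{equation}\label{eq:weights}
\sum_{c'\ne c}\theta^{\hd(c,c')}\le2\err_{\tau_0}(c).
\end{equation}

Put $s:=(\rho_1-\rho_0)/3$, and let $\omega$ be the function in Lemma~\ref{le:cont}. We choose the parameters in the following order.
\begin{itemize}
\item Choose $\epsilon>0$ with $\omega(\epsilon)\le s$. Take $\ell$, $L$ and $\eta$ from Lemma~\ref{le:margin}.
\item Choose $\zeta>0$ with $\omega(2\zeta)\le s$ and $2(2\zeta)^{\eta/(8L)}\le\theta$.
\item Choose $N$ with $q/N\le\zeta$, $2q/(\epsilon N)\le\eta/4$ and $\log(1+q/N)\le s$.
\end{itemize}
For each label $\gamma$ fix a law $\mu_\gamma$ with that label. Let $\T_0$ consist of the models $\tau(\gamma,u)=\phi(\gamma)\mu_\gamma(u)$, where $\phi$ runs over a finite $\zeta$-net, in the $\ell_1$-norm, of the laws on $\Gamma$. We include in $\T$ all the smoothed models $\tau_\epsilon$ of Lemma~\ref{le:margin} with $\tau\in\T_0$ and $H(\tau_\epsilon)\le\rho_1$.

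Call $(c,x)$ \emph{stable} if, for every $c'\ne c$, the vector $x'=x+f(c-c')$ satisfies
\begin{equation}\label{eq:stable}
\sum_k\big[\ell(P_k^x,x_k)-\ell(P_k^x,x'_k)\big]\ge\tfrac12\eta\hd(c,c').
\end{equation}
Here $x'$ need not lie in $S$. We show that most pairs are stable.

For $X$ uniform on $S$ and fixed $(\gamma,u)$, the variables
\[
1\{\gamma_k(X)=\gamma\}\big(1\{X_k=u\}-P_k^X(u)\big)
\]
are bounded martingale differences. By Azuma's inequality and $q/N\le\zeta$, all but a fraction $Ke^{-\kappa n}$ of the $x\in S$ satisfy $\|\tau_n^x-\tau\|_1\le3\zeta$ for some $\tau\in\T_0$. Fix such $x$ and $\tau$. By \eqref{eq:type} and Lemma~\ref{le:cont}, $H(\tau_\epsilon)\le\rho_0+3s=\rho_1$, so $\tau_\epsilon\in\T$.

Use Lemma~\ref{le:couple} to couple $(\gamma_{\sigma(i)}(x),x_{\sigma(i)})_i$ with an independent and identically distributed (i.i.d.) sequence of law $\tau$. The set $J$ of disagreements has size at most $2\zeta n$, except with probability $Ke^{-\kappa n}$. Given such a size, $J$ contains at least $\eta w/(8L)$ elements of a fixed $w$-set with probability at most $2^w(2\zeta)^{\eta w/(8L)}\le\theta^w$.

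Now let $c$ be uniform on $C$. By \eqref{eq:weights} and Lemma~\ref{le:margin}, outside an event of probability
\[
Ke^{-\kappa n}+2\err(C,\tau_0)+(2L/\eta)\err(C,\tau_\epsilon),
\]
every $c'\ne c$ has the following two properties, where $w=\hd(c,c')$. The margin $M(c-c')$ of the i.i.d.\ sequence exceeds $\eta w$, and $J$ meets the support of $c-c'$ in at most $\eta w/(8L)$ places. On that support, a term of $M(c-c')$ differs from the corresponding term of \eqref{eq:stable} by at most $2q/(\epsilon N)\le\eta/4$ outside $J$, and by at most $2L$ in $J$. Hence $(c,x)$ is stable.

Suppose that two stable pairs $(c,x)$ and $(c',x')$ collide, with $\hd(c,c')=w$. Add their inequalities \eqref{eq:stable}. Since $\ell(\mu,u)$ is $(q/\epsilon)$-Lipschitz in $\mu(u)$, we get $\eta w\le(q/\epsilon)D(x,x')$.

Take $\delta$ from Lemma~\ref{le:predict} with $\beta:=\eta\epsilon/q$. Delete all unstable pairs, and all pairs involved in a near collision with $D(x,x')\ge\beta\hd(c,c')$. No near collision remains. As $f(c-c')$ is uniform among the vectors of its weight, Lemma~\ref{le:predict} and \eqref{eq:weights} bound the expected fraction removed by the second deletion by $2\err(C,\tau_0)$.
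\end{proof}

\subsection{Far collisions}

We first bound the equivocation. The proof replaces the noise by memoryless noise one block at a time, in the manner of Lindeberg. To make the predictions almost independent of the current code symbols, we reveal a few other code symbols. This device is known as pinning \cite{Montanari,RT}.

\begin{lemma}\label{le:equiv}
For every $\alpha>0$ there are $\T$ and $\xi>0$ such that the following holds for large $n$. If $C$ is $\xi$-reliable on $\T$, $|S|\le q^{\rho_0n}$, and $(A,X)$ is any random element of $C\times S$ independent of $f$, then
\[
H(A\mid f,f(A)+X)\le\alpha n .
\]
\end{lemma}

Note that $A$ need not be uniform or independent of $X$.

\begin{proof}
Fix $N$ with $\rho_0+\log(1+q/N)<\rho_1$. The labels $\gamma_k(x)$ still refer to the uniform law on $S$. Let $b$ and $T$ be constants to be chosen, and put $r:=\lfloor(n-T)/b\rfloor$. Divide the first $rb$ positions into $r$ consecutive blocks of length $b$.

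Let $\tau_j$ be the type of the pairs $(\gamma_k(X),X_k)$ in block $j$. The vector $(\tau_1,\dots,\tau_r)$ has entropy at most $(n/b)q|\Gamma|\log(b+1)$. Choose $b$ so that this is at most $\alpha n/4$. It now suffices to prove the bound $3\alpha n/4$ conditionally on this vector, so we regard the $\tau_j$ as fixed. By \eqref{eq:type}, their average $\bar\tau$ has entropy at most $\rho_1$.

Write $B=f(A)$, $Y=B+X$ and $\gamma_k=\gamma_k(X)$. For $k$ in block $j$, let $Y'_k=(\gamma'_k,B_k+Z_k)$, where $(\gamma'_k,Z_k)$ is a fresh sample from $\tau_j$. For $0\le j\le r$ and $0\le t<T$, let the observation $O_{j,t}$ consist of $f$, the last $t$ symbols of $B$, the $Y_k$ in blocks $1,\dots,j$, and the $Y'_k$ in blocks $j+1,\dots,r$.

Fix $j\ge1$, and let $O=O(t)$ be the common part of $O_{j,t}$ and $O_{j-1,t}$. In what follows $k$ runs over block $j$. Let $\pi_k$ be the conditional law of $B_k$ given $O$, and let $Y_{<k}$ denote the earlier symbols of $Y$ in this block. Put
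\[
\Xi_k:=(Y_{<k},\gamma_k,X_k),\qquad \iota_k:=I(B_k;\Xi_k\mid O),\qquad \iota:=\frac1b\sum_k\iota_k .
\]

We use two symmetries. Composing $f$ with a transposition of two positions preserves the joint law of $(A,X,f)$. If both positions are in block $j$, no observed symbol in $O$ changes. Therefore the joint law of $(\pi_k,X)$ does not depend on $k$. If the positions are $k$ and $n-t$, then neither the observed symbols in $O(t)$ nor $\Xi_k$ change. Therefore $\iota_k=I(B_{n-t};\Xi_k\mid O(t))$. By the chain rule, the sum of these quantities over $t<T$ is at most $H(\Xi_k)$. So the average of $\iota$ over $t$ is at most
\[
\iota^*:=(b+\log|\Gamma|)/T .
\]

The quantity $G:=H(B_k\mid\pi_k,Y'_k)=H(B_k\mid O,Y'_k)$ does not depend on $k$. Since the new noise is memoryless,
\begin{equation}\label{eq:gain1}
I\big(A;(Y'_k)_k\mid O\big)\le\sum_kH(B_k\mid O)-bG .
\end{equation}
On the other hand, $(A,O,Y_{<k})$ determines $X_1,\dots,X_{k-1}$ and hence $\gamma_k$. Thus
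\begin{align}
I\big(A;(Y_k)_k\mid O\big)&\ge\sum_kI(B_k;Y_k\mid O,Y_{<k},\gamma_k)\notag\\
&\ge\sum_k\big[H(B_k\mid O)-\iota_k-H(B_k\mid\pi_k,\gamma_k,Y_k)\big].\label{eq:gain2}
\end{align}

Let $m$ be an independent uniform position in block $j$, and let $\tilde B$ be a fresh sample from $\pi_m$. By the first symmetry, and because the type $\tau_j$ is fixed, the pair $(\gamma_m,X_m)$ has law $\tau_j$ and is independent of $(\pi_m,\tilde B)$. Hence
\[
H(\tilde B\mid\pi_m,\gamma_m,\tilde B+X_m)=G .
\]
By Pinsker's inequality, the laws of $(\pi_m,B_m,\gamma_m,X_m)$ and $(\pi_m,\tilde B,\gamma_m,X_m)$ are within total variation $\sqrt{\iota\ln q}$. Lemma~\ref{le:cont} now gives
\[
\frac1b\sum_kH(B_k\mid\pi_k,\gamma_k,Y_k)\le H(B_m\mid\pi_m,\gamma_m,Y_m)\le G+\omega(\sqrt{\iota\ln q}).
\]
Together with \eqref{eq:gain1} and \eqref{eq:gain2}, this yields
\[
H(A\mid O_{j,t})-H(A\mid O_{j-1,t})\le b\big[\iota+\omega(\sqrt{\iota\ln q})\big].
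\]
Sum over $j$ and average over $t$, using concavity. Choose $T$ so that $\iota^*+\omega(\sqrt{\iota^*\ln q})\le\alpha/4$. Then for some $t$,
\begin{equation}\label{eq:hybrid}
H(A\mid f,Y)\le T+H(A\mid O_{r,t})\le T+\alpha n/4+H(A\mid O_{0,t}).
\end{equation}

Finally let $\T$ be a finite $\xi$-net, in total variation, of the models on $\Gamma\times\F_q$ of entropy at most $\rho_1$, where $\xi<1/4$. Choose $\tau\in\T$ within $\xi$ of $\bar\tau$. Pad the sequence $(\gamma'_k,Z_k)$ arbitrarily to length $n$. Its type is within $o(1)$ of $\bar\tau$ in expectation. By Lemma~\ref{le:couple}, we can construct the output $Y^\tau$ of the channel $\tau$ with input $A$ so that it differs from a function of $O_{0,t}$ in at most $2\xi n$ positions on average. Two applications of Fano's inequality give
\[
H(A\mid O_{0,t})\le H(A\mid Y^\tau)+H(Y^\tau\mid O_{0,t})\le1+\xi n+n\big[\he_2(2\xi)+2\xi\log(q^2|\Gamma|)\big].
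\]
The first application is valid for any law of $A$, because every codeword has error probability at most $\xi$. For small $\xi$ the right side is at most $\alpha n/4$, and \eqref{eq:hybrid} completes the proof.
\end{proof}

Because the lemma holds for all joint laws, it can be strengthened to an exponential tail bound. For a law $P$ on $\F_q^n$ and $P(x)>0$, put
\[
\Lambda_P(c,x,f):=\sum_{c'\in C}\frac{P(x+f(c-c'))}{P(x)} .
\]

\begin{lemma}\label{le:list}
For every $\alpha>0$ there are $\T$ and $\xi>0$ with the following property. Let $C$ be $\xi$-reliable on $\T$, and let $P$ have support of size at most $q^{\rho_0n}$. If $A$ is uniform on $C$, $X$ has law $P$, and $A,X,f$ are independent, then
\[
\Pr\{\Lambda_P(A,X,f)>q^{\alpha n}\}\le Ke^{-\kappa n}.
\]
\end{lemma}

\begin{proof}
Choose $p\in(0,1/4)$ with $(1-p)^{-1}\le q^{\alpha/8}$ and $\rho_2:=\rho_0+\he_q(2p)<\rho_1$. Take $\T$ and $\xi$ from Lemma~\ref{le:equiv}, with $\rho_2$ and $\alpha/10$ in place of $\rho_0$ and $\alpha$. Let $V$ be independent $q$-ary symmetric noise with error probability $p$, and let $\tilde P$ be the law of $X+V$.

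We have $P\le q^{\alpha n/8}\tilde P$ everywhere. By Markov's inequality, $\tilde P(X)\le q^{\alpha n/8}P(X)$ except with probability $q^{-\alpha n/8}$. Outside this exception, $\Lambda_P\le q^{\alpha n/4}\Lambda_{\tilde P}$.

The function $\log\tilde P$ is $\log(q/p)$-Lipschitz in Hamming distance. So $\log\Lambda_{\tilde P}(c,x,f)$ changes by a bounded amount when $\sigma$ is changed by a transposition or one multiplier is changed. By the martingale inequality for random permutations \cite{Maurey}, it exceeds its mean $m(c,x)$ over $f$ by more than $\alpha n/4$ with probability at most $Ke^{-\kappa n}$. It therefore suffices to prove that the event $\mathcal B:=\{m(A,X)>\alpha n/2\}$ has probability at most $q^{-\alpha n/8}$.

Suppose it does not. Let $Q$ be the equal mixture of the law of $(A,X)$ given $\mathcal B$ and the law of $(A,X+V)$. Then
\[
\frac{\tilde P(x)}{2|C|}\le Q(c,x)\le q^{\alpha n/4}\frac{\tilde P(x)}{|C|}.
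\]
Under $Q$, the posterior probability of $c$ given $f$ and the sum $f(c)+x$ is thus at most $2q^{\alpha n/4}/\Lambda_{\tilde P}(c,x,f)$. The first component of the mixture alone contributes at least $\frac12(\alpha n/2-\alpha n/4-1)$ to the equivocation.

However, with probability $1-o(1)$ the noise under $Q$ lies within distance $2pn$ of the support of $P$, a set of size at most $q^{\rho_2n}$. Conditioning on this event and applying Lemma~\ref{le:equiv}, we find that the equivocation is at most $\alpha n/10+o(n)$. This is a contradiction for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:far}]
Fix an integer $m$ with $\rho_0+1/m<\rho_1$, and put $k:=\lfloor n/m\rfloor$. Take $\kappa_0$ from Lemma~\ref{le:expand}. Take $\T$ and $\xi$ from Lemma~\ref{le:list}, with $\rho_0+1/m$ in place of $\rho_0$ and with $\alpha=\kappa_0/(2m)$.

For a set $J$ of $k$ positions and a vector $y$, let
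\[
F_J(y):=\{x_J:\ x\in S\text{ and }x\text{ agrees with }y\text{ outside }J\}.
\]
Call $x$ \emph{$J$-thin} if $|F_J(x)|\le q^{\rho_1k}$. Call $(c,x)$ \emph{$J$-marked} if $x$ is $J$-thin and $(c,x)$ collides with some $(c',x')$ such that $|F_J(x')|\ge|F_J(x)|$ and $(x'-x)_J$ is admissible in the sense of Lemma~\ref{le:expand}. Let $(A,X)$ be uniform on $C\times S$.

\emph{Marked pairs are rare.} Fix $J$, and let $P(y):=|F_J(y)|/(|S|q^k)$. This is the law of $X$ after its coordinates in $J$ are replaced by uniform symbols. The function $\Lambda_P$ does not depend on those coordinates, so Lemma~\ref{le:list} applies to $\Lambda:=\Lambda_P(A,X,f)$.

Write $f=g\circ f_0$, where $f_0$ is a uniform monomial map and $g$ is an independent uniform monomial map of the coordinates in $J$. Condition on $A$, $f_0$ and the coordinates of $X$ outside $J$. This fixes $\Lambda$, the set $F:=F_J(X)$, all the sets $F_{c'}:=F_J(X+f(A-c'))$, and the weights of the vectors $f(A-c')_J$. It leaves $X_J$ uniform on $F$ and independent of $g$. By Lemma~\ref{le:expand}, the conditional probability that $(A,X)$ is $J$-marked is at most
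\[
\sum_{c':\,|F_{c'}|\ge|F|}q^{-\kappa_0k}\sqrt{|F_{c'}|/|F|}\le q^{-\kappa_0k}\Lambda .
\]
So the unconditional probability is at most $Ke^{-\kappa n}$.

\emph{Most vectors are thin somewhere.} Fix disjoint $k$-sets $J_1,\dots,J_m$. Let $R_j$ be the conditional probability of the value $X_{J_j}$ given the coordinates outside $J_j\cup\dots\cup J_m$. Then $\prod_jR_j\ge1/|S|$, so some $R_j$ is at least $q^{-\rho_0n/m}$. Conditioning on all coordinates outside $J_j$ shows that $\E[R_j|F_{J_j}(X)|]\le1$. By Markov's inequality, the probability that $X$ is $J_j$-thin for no $j$ is at most $mq^{\rho_0n/m-\rho_1k}\le Ke^{-\kappa n}$.

\emph{Deletion.} For each $f$, choose a maximal matching $\mathcal M$ in the graph of far collisions, and delete its $2|\mathcal M|$ vertices. This removes all far collisions.

Now choose $J_1,\dots,J_m$ uniformly at random, independently of $f$. Consider an edge $\{(c,x),(c',x')\}$ of $\mathcal M$. By Chebyshev's inequality, with probability at least $1/2$ all the vectors $(x'-x)_{J_j}$ are admissible. If so, and if $x$ is $J_j$-thin, then an endpoint with the smaller set $F_{J_j}$ is $J_j$-marked. The edges of $\mathcal M$ are disjoint. Hence $\E|\mathcal M|/2$ is at most the expected number of pairs that are marked for some $j$ or thin for no $j$. By the two preceding steps, this is at most $Ke^{-\kappa n}|C||S|$.
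\end{proof}

\section{Conclusion}\label{sec:end}

We characterized the codes that pack every shape under a random monomial map. Whiteness is sufficient but not necessary. The exact requirement is that $C^+$ be reliable on memoryless channels, and for binary codes this amounts to rough packing of entropy balls. For linear codes below their exponent, entropy distance also decides whether the loss is exponentially small.

The results concern optimal decoding, and the monomial map must be independent of the noise. We have not estimated how the constants depend on $\rho'-\rho$, and it would be interesting to know how fast this gap may shrink with $n$. We also do not know the smallest field over which $\rho_{\rm u}<\rho_{\rm b}$ is possible.

\appendix

\section{Lemmas}

\begin{lemma}\label{le:cont}
Let $\omega(t):=t+\he_2(\min\{t,1/2\})$, a concave increasing function. If $U,U'\in\F_q$ and the laws of $(U,V)$ and $(U',V')$ are within total variation $t$, then
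\[
|H(U\mid V)-H(U'\mid V')|\le\omega(t).
\]
\end{lemma}

\begin{proof}
Couple the two pairs optimally, and let $\chi$ indicate that they differ. Then
\[
H(U\mid V)\le H(\chi)+H(U\mid V,\chi)\le H(\chi)+t+H(U'\mid V',\chi)\le\omega(t)+H(U'\mid V').
\]
The other direction is symmetric.
\end{proof}

\begin{lemma}\label{le:couple}
Let $s$ be a sequence of length $n$ over a finite alphabet, let $\tau$ be a law on this alphabet, and let $\sigma$ be a uniform permutation independent of $s$. From $s$, $\sigma$ and fresh randomness one can construct an i.i.d.\ sequence $s'$ of law $\tau$ with the following property. The set $\{i:s'_i\ne s_{\sigma(i)}\}$ has size $n/2$ times the $\ell_1$-distance between the types of $s$ and $s'$, and it is uniformly distributed given its size.
\end{lemma}

\begin{proof}
Draw an i.i.d.\ sequence, rearrange it to agree with $s$ in as many places as possible, and then apply $\sigma$. A uniform rearrangement of an i.i.d.\ sample is again i.i.d.
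\end{proof}

\begin{lemma}\label{le:expand}
Let $\delta\in(0,1/4]$ and $\rho_1<1$. Call $u\in\F_q^k$ \emph{admissible} if $\wt(u)\ge\delta k/2$ and, when $q=2$, also $\wt(u)\le(1-\delta/2)k$. There is $\kappa_0>0$ such that the following holds for large $k$. Let $F,F'\subseteq\F_q^k$ with $1\le|F|\le q^{\rho_1k}$, let $U$ be uniform on $F$, and let $g$ be an independent uniform monomial map. Then for admissible $u$,
\[
\Pr\{U+g(u)\in F'\}\le q^{-\kappa_0k}\sqrt{|F'|/|F|}.
\]
\end{lemma}

\begin{proof}
Let $V$ be $q$-ary symmetric noise with error probability $p=\wt(u)/k$, and let $Q$ be the law of $U+V$. The weight of $V$ equals $\wt(u)$ with probability at least $1/(k+1)$. So the probability in question is at most $(k+1)\sqrt{|F'|}\,\|Q\|_2$.

The Fourier coefficient of $V$ at $y$ is $\lambda^{\wt(y)}$, where $\lambda=1-pq/(q-1)$ and $|\lambda|\le1-\delta/2$. Choose $a\in(0,1/2)$ with $\he_q(a)<1-\rho_1$. Splitting Parseval's sum at weight $ak$ gives
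\[
\|Q\|_2^2\le q^{(\he_q(a)-1)k}+\frac{(1-\delta/2)^{2ak}}{|F|}\le\frac{q^{(\he_q(a)+\rho_1-1)k}+(1-\delta/2)^{2ak}}{|F|}.\qedhere
\]
\end{proof}

\begin{lemma}\label{le:margin}
Let $\epsilon,\rho_1\in(0,1)$, and put
\[
\ell(\mu,u):=\ln\big((1-\epsilon)\mu(u)+\epsilon/q\big),\qquad L:=\ln\frac q\epsilon,\qquad \eta:=\frac{\epsilon(1-\rho_1)\ln q}{2(q-1)}.
\]
For a noise model $\tau(\gamma,u)=\phi(\gamma)\mu_\gamma(u)$, let $\tau_\epsilon(\gamma,u):=\phi(\gamma)e^{\ell(\mu_\gamma,u)}$, and suppose that $H(\tau_\epsilon)\le\rho_1$. Let $(v_i,\gamma_i,Z_i)$ be i.i.d.\ as in the channel $\tau$, and define the margin
\[
M(z):=\sum_i\big[\ell(\mu_{\gamma_i},Z_i)-\ell(\mu_{\gamma_i},Z_i+v_iz_i)\big].
\]
If $A$ is independent and uniform on a code $C$, then
\[
\Pr\{M(A-c')\le\eta\hd(A,c')\text{ for some }c'\in C\setminus\{A\}\}\le(2L/\eta)\err(C,\tau_\epsilon).
\]
\end{lemma}

\begin{proof}
Independently with probability $\epsilon':=\epsilon(q-1)/q$, replace each triple by a fresh triple $(v,\gamma,Z')$. Here $v$ is uniform, $\gamma$ has law $\phi$, and $Z'$ has conditional law $(1-\mu_\gamma(\cdot))/(q-1)$. The resulting triples are those of the channel $\tau_\epsilon$. Let $M'$ be the new margin, defined by the same formula. Then $M'(A-c')$ is the log-likelihood ratio of $A$ against $c'$ on that channel.

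For $z_i\ne0$, the symbol $Z'+vz_i$ is uniform among the symbols other than $Z'$. So a replaced term has mean
\[
-\frac q{(q-1)^2}\sum_\gamma\phi(\gamma)\sum_u\big(\mu_\gamma(u)-1/q\big)\ell(\mu_\gamma,u).
\]
The inner sum is $(1-\epsilon)^{-1}$ times the sum of the two relative entropies, in nats, between $\tau_\epsilon(\cdot\mid\gamma)$ and the uniform law. Its average is thus at least $(1-\rho_1)\ln q$, and the displayed mean is at most $-2\eta/\epsilon'$.

Condition on $A$ and the original triples, and suppose that $M(A-c')\le\eta w$, where $w=\hd(A,c')>0$. Then $M'(A-c')$ has conditional mean at most $-\eta w$, and it is at least $-Lw$. So it is negative with probability at least $\eta/L$. In that case the sampling decoder errs with probability at least $1/2$.
\end{proof}

The last lemma gives a block error form of the comparison in \cite{Sasoglu} that needs no distance assumption.

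\begin{lemma}\label{le:bsc}
Let $q=2$ and $0<p_1<p<1/2$. There is $K$ such that every list $C$ and every noise model $\tau$ with $H(\tau)\le\he_2(p_1)$ satisfy
\[
\err(C,\tau)\le K\err(C,\BSC(p)).
\]
\end{lemma}

\begin{proof}
Let $W_t$ be $\BSC(p_1)$ followed by erasure with probability $t$. Define $t_0>0$ by $(1-t_0)p_1+t_0/2=p$. Then $\BSC(p)$ is a degraded version of $W_t$ for $t\le t_0$.

Put $\bar e:=\err(C,\BSC(p))$. We may assume $0<\bar e\le1/4$, since $\bar e=0$ only for a list with one entry. Delete the entries whose error probability exceeds $1/2$, a fraction at most $2\bar e$. By Proposition~\ref{pr:sampling}, on each $W_t$ with $t\le t_0$ the remaining list $C'$ has maximal error at most $1/2$ and average error at most $2\bar e$.

Let $A$ be uniform on $C'$, and let $Y$ be the output of $W_t$. Put $F:=-\ln P(A\mid Y)$ and $\Phi(t):=\E F$. Given $A$, let $m$ and $s$ be the mean and variance of $F$, and let $g$ be the mean of $1-e^{-F}$. Thus $g\le1/2$ is the error probability of $A$. Since $1-e^{-F}\ge F/(1+F)$, the Cauchy--Schwarz inequality gives $m^2\le g(m+m^2+s)$. Hence $m^2\le2g(m+s)$, and a second application gives
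\begin{equation}\label{eq:riccati}
\Phi^2\le4\bar e\,(\Phi+\E s).
\end{equation}

Let $Y_{-i}$ be $Y$ without its $i$th symbol, and put
\[
\Delta_i:=\ln\frac{P(A\mid Y)}{P(A\mid Y_{-i})}=\ln\frac{P(Y_i\mid A_i)}{P(Y_i\mid Y_{-i})}.
\]
Then $|\Delta_i|\le\ln(1/p_1)$ and $\E e^{-\Delta_i}=1$. Therefore
\[
\E\Delta_i^2\le(2/p_1)\,\E(\Delta_i+e^{-\Delta_i}-1)=(2/p_1)\,\E\Delta_i .
\]
Differentiating in the erasure probability of each coordinate gives $\sum_i\E\Delta_i=(1-t)\Phi'(t)$. So the Efron--Stein inequality \cite{BLM}, applied given $A$, yields
\[
\E s\le\sum_i\E\Delta_i^2\le(2/p_1)\Phi' .
\]
Suppose that $\Phi(0)>8\bar e$. As $\Phi$ is nondecreasing, \eqref{eq:riccati} gives $\Phi^2\le(16\bar e/p_1)\Phi'$ on $[0,t_0]$. Integrating $\Phi'/\Phi^2$ gives $\Phi(0)\le16\bar e/(p_1t_0)$. In all cases $\Phi(0)\le K\bar e$.

By Mrs.\ Gerber's lemma \cite{WZ}, for any law of an input bit, the output entropy of a BSC is a convex function of its noise entropy. By Jensen's inequality, the channel $\tau$ conveys at least as much information about such a bit as $\BSC(p_1)$ does. Replacing the channel in one coordinate at a time shows that the equivocation of $C'$ on $\tau$ is at most $\Phi(0)$ nats. Since $1-e^{-F}\le F$, we get $\err(C',\tau)\le\Phi(0)$. Using the decoder of $C'$ for $C$, we conclude from Proposition~\ref{pr:sampling} that $\err(C,\tau)\le2(2\bar e+\Phi(0))$.
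\end{proof}

\section{The Proofs of Results in Sections~\ref{sec:def} and \ref{sec:main}}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{pr:channel}]
Condition on $Y$. Write $P$ for the conditional law of $X$, and let $S_t:=\{x:P(x)>t\}$. For fixed $f$, the optimal decoder succeeds with probability
\[
\frac1{|C|}\sum_y\max_{c\in C}P(y-f(c))=\frac1{|C|}\int_0^\infty|f(C)+S_t|\,dt .
\]
Since $\int_0^\infty|S_t|\,dt=1$, its error probability is $\int|S_t|\loss(f(C),S_t)\,dt$, taken over the $t$ with $S_t\ne\emptyset$. For $t\ge q^{-\rho n}$ we have $|S_t|\le q^{\rho n}$, so this range contributes at most $\loss^*(C,\rho)$ on average over $f$. The remaining range contributes at most $\sum_x\min\{P(x),q^{-\rho n}\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sampling}]
If the posterior is $(\pi_c)$, the sampling decoder errs with probability $1-\sum_c\pi_c^2\le2(1-\max_c\pi_c)$. This gives the first assertion.

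Next, $\err_\tau(c)=\sum_ya_yb_y/(a_y+b_y)$, where $a_y$ is the likelihood of $c$ and $b_y$ is the sum of the other likelihoods. The function $ab/(a+b)$ is increasing in $b$. It is also concave and homogeneous of degree one, and hence superadditive. These two facts give the two monotonicity statements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(2)]
Let the entry $A+u$ of $C^+$ be sent. Apply Proposition~\ref{pr:channel} with $X=Z+u$ and $Y=(\gamma_i)_i$. The permutation in $f$ is irrelevant because the noise is i.i.d., and the multipliers are part of the channel.

We have $P(X\mid Y)\ge\frac12\prod_i\tau(Z_i\mid\gamma_i)$. By Hoeffding's inequality, $A$ is therefore recovered with error probability at most $\loss^*(C,\rho)+Ke^{-\kappa n}$. If $q=2$, it remains to find $u$. This is a repetition code on a channel of positive capacity, so its error probability is exponentially small. Now use Proposition~\ref{pr:sampling}.
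\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:binary}]
Choose $p_1<p$ with $\he_2(p_1)>\rho$. Theorem~\ref{th:main}(1), with $\he_2(p_1)$ in place of $\rho'$, and Lemma~\ref{le:bsc} give \eqref{eq:bsc}. Since \eqref{eq:bsc} also holds with $p_1$ in place of $p$, inequality \eqref{eq:ball} will follow from
\begin{equation}\label{eq:balltobsc}
\err(C^+,\BSC(p_1))\le K\loss(C,E_{\rho'})+Ke^{-\kappa n}.
\end{equation}

For large $n$, the set $E_{\rho'}$ is the disjoint union of a Hamming ball $B_r$ about $\mathbf0$ and its translate by $\mathbf1$, where $r/n\to p$. So $C\times E_{\rho'}$ is in sum-preserving bijection with $C^+\times B_r$. A fraction at most $2\loss(C,E_{\rho'})$ of these pairs share their sum with another pair. The vectors of weight exactly $r$ form a fraction of $B_r$ that is bounded away from zero.

Let $A$ be uniform on $C^+$ and let $X$ be uniform of weight $r$. It follows that, except with probability $K\loss(C,E_{\rho'})$, every other entry $a$ satisfies $\hd(a,A+X)>r$. The noise $Z$ of $\BSC(p_1)$ can be coupled with $X$ so that its support lies in that of $X$, except with probability $Ke^{-\kappa n}$. Outside both exceptions,
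\[
\hd(a,A+Z)>r-(r-\wt(Z))=\wt(Z),
\]
so nearest-neighbor decoding succeeds. This proves \eqref{eq:balltobsc}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:distance}]
Choose $\rho<\rho'<\rho_1<\rho_{\rm u}$ and $\epsilon>0$ with $\omega(\epsilon)\le\rho_1-\rho'$. Let $\tau$ belong to the set $\T$ of Theorem~\ref{th:main}(1). Then $H(\tau_\epsilon)\le\rho_1$, so $\err(C_n^+,\tau_\epsilon)\to0$ by Corollary~\ref{co:exponents}. In particular, for large $n$ the list $C_n^+$ is a linear code without repetitions.

By Lemma~\ref{le:margin}, the event $\mathcal A$ that $M(z)>\eta\wt(z)$ for all nonzero $z\in C_n^+$ has probability at least $1/2$. Consider an outcome with $M(z)\le0$ for some such $z$. It differs from every point of $\mathcal A$ in at least $\eta\wt(z)/(2L)$ coordinates of the support of $z$. Its convex distance from $\mathcal A$ is therefore at least $\eta\sqrt{d_n}/(2L)$.

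Talagrand's inequality \cite{Talagrand} states that in a product space, the points at convex distance at least $t$ from $\mathcal A$ have probability at most $e^{-t^2/4}/\Pr(\mathcal A)$. So the decoder that uses the likelihoods of $\tau_\epsilon$ has error probability at most $2e^{-\kappa d_n}$ on $\tau$. Proposition~\ref{pr:sampling} and Theorem~\ref{th:main}(1) now give the upper bound.

For the lower bound, choose a nonzero $z\in C_n$ and $u\in E_0$ with $\wt(z+u)=d_n$. If $d_n\le\rho n/4$, let $S$ be the sum of $E_0$ and a coordinate subspace of dimension $\lfloor\rho n\rfloor-1$. Then $f(z)\in S$ with probability at least $(\rho/2)^{d_n}$. If $d_n>\rho n/4$, let $S=\{\mathbf0,z\}$. Then $f(z)\in S$ with probability at least $q^{-n}\ge e^{-Kd_n}$. In both cases, $f(z)\in S$ implies $\loss(f(C_n),S)\ge1/2$.

Finally, put $h_n:=\log[\binom n{d_n}(q-1)^{d_n}]$. For $q=2$ the entropy distance equals $h_n$. For $q\ge3$ it lies between $\min\{h_n,n\log(q-1)\}$ and $h_n$, because entropy weight is unimodal in the Hamming weight. So it is $\Omega(n)$ exactly when $d_n=\Omega(n)$.
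\end{proof}

\end{document}
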